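\documentclass{lmcs}
\usepackage{amssymb}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Betw}{Betw}
\DeclareMathOperator{\Par}{Par}
\newcommand{\bB}{\mathfrak B}
\newcommand{\bC}{\mathfrak C}
\newcommand{\bJ}{\mathfrak J}
\newcommand{\N}{\mathbb N}

\title{Tight conditional lower bounds for structures preserved by primitive actions of $S_\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Johnson graph, constraint satisfaction problem, treewidth, orbit growth, strong exponential time hypothesis}

\begin{document}

\begin{abstract}
Bodirsky and Bodor proved that the constraint satisfaction problem of a countably infinite structure with a finite signature that is preserved by a primitive action of $S_\omega$ is in P or NP-complete. We determine, under standard hardness assumptions, how far their hardness result can be strengthened for instances of size $n$ that are given with a tree decomposition of width $w$.

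Such a structure is a first-order reduct of a Johnson graph $\bJ(k)$. In each of the hard cases there is an $\ell\in\{1,k\}$ such that the problem can be solved in time $F_\ell(w)\,n^{O(1)}$, where $F_\ell(w)=w^{(\ell-o(1))w}$ counts the orbits of $w$-tuples of $\ell$-element sets. A deterministic algorithm that saves any factor superpolynomial in $w$ would imply that NEXP is not contained in non-uniform $\mathrm{NC}^1$. The constant $\ell$ in the exponent can be lowered if and only if the treewidth version of the strong exponential time hypothesis fails.
\end{abstract}

\maketitle

\section{Introduction}

Bulatov~\cite{Bul17} and Zhuk~\cite{Zhu20} proved that the constraint satisfaction problem $\Csp(\bB)$ of a finite structure $\bB$ is in P or NP-complete. The same is conjectured for reducts of finitely bounded homogeneous structures (see~\cite{Bod21}). Bodirsky and Bodor~\cite{BB26} confirmed the conjecture for countably infinite structures that are preserved by a primitive action of $S_\omega=\Sym(\N)$. These are the first-order reducts of the Johnson graphs $\bJ(k)$, whose vertices are the $k$-element subsets of $\N$. A typical problem in this class asks for $k$-element sets such that some specified pairs are disjoint and others share exactly one element.

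NP-completeness does not tell the hard cases apart. A finer measure is the dependence of the running time on the treewidth $w$ of the instance. For finite $\bB$, dynamic programming takes time $|B|^w n^{O(1)}$. Lokshtanov, Marx, and Saurabh~\cite{LMS18a} showed that for graph colouring the base cannot be lowered under the strong exponential time hypothesis (SETH). Okrasa and Rz\k{a}\.zewski~\cite{OR21} extended this to homomorphisms to projective cores, and a recent result of this type for valued constraints is~\cite{GMO26}.

Over an infinite domain, the role of $|B|^w$ is played by the number of orbits of $w$-tuples. Bodirsky and Dalmau~\cite{BD13} solved $\omega$-categorical CSPs in polynomial time for fixed $w$. Dabrowski, Jonsson, Ordyniak, and Osipov~\cite{DJOO23} gave a fixed-parameter algorithm for a large class of them. They also showed, under the exponential time hypothesis, that the dependence $2^{O(w\log w)}$ is optimal for some templates, such as Allen's Interval Algebra. Lower bounds of this kind go back to~\cite{LMS18b}, and they leave the constant in the exponent open. We are not aware of an $\omega$-categorical CSP for which this constant had been determined.

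\subsection{Contributions}
For every hard template in the class of~\cite{BB26} we determine the constant, and in fact the whole dependence on $w$ up to a polynomial factor. The lower bounds are conditional. Let $F_\ell(w)$ be the number of orbits of $S_\omega$ on $w$-tuples of $\ell$-element sets. Then $F_1(w)$ is the $w$-th Bell number, and
\[
F_\ell(w)=\left(\frac{1+o(1)}{\ell!}\Big(\frac{\ell w}{e\ln w}\Big)^{\ell}\right)^{w}.
\]
Let $\bB$ be a first-order reduct of $\bJ(k)$ with a finite signature that falls into the hard case of the dichotomy. We show that there is an $\ell\in\{1,k\}$ with the following properties (Theorem~\ref{thm:main}).
\begin{itemize}
\item $\Csp(\bB)$ can be solved in time $F_\ell(w)\,n^{O(1)}$, given a tree decomposition of width $w$.
\item A deterministic algorithm that is faster by any factor $w^{\omega(1)}$, even for path decompositions only, would imply $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$ (non-uniform), which is a long-standing open problem.
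\item Time $w^{(\ell-\varepsilon)w}n^{O(1)}$ is possible for some $\varepsilon>0$ if and only if the treewidth version of SETH fails. In particular, it is impossible under SETH.
\end{itemize}
So, under SETH, the NP-complete case of the dichotomy splits into an infinite hierarchy indexed by $\ell$.

We also obtain two results outside of this class. Consider a model-complete core with a finite signature and at least two elements whose polymorphisms are essentially unary, and whose orbits are determined by subtuples of bounded length. Under the randomised SETH, no power of its orbit count with exponent below $1$ suffices (Theorem~\ref{thm:general}). For the betweenness problem the dependence is $w!$, in the same conditional sense as in the second item above, and this is exponentially smaller than the orbit count (Proposition~\ref{prop:betw}).

Our starting point is the theorem of Bodirsky and Bodor that $\Aut(\bJ(k))$ is \emph{collapsing} for $k\ge2$, which their own dichotomy does not need. It implies that in the hard cases every definable relation of the core has a primitive positive definition. The difficulty is that the orbits of $w$-tuples do not form a product, so storing independent digits in individual variables wastes too many of them. Instead, we use the whole orbit as a single number. We show that the orbits can be numbered without gaps by formulas of polynomial size, and we evaluate these formulas with a constant number of extra variables at a time.

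Several ingredients are borrowed. The algorithm is the standard one, as in~\cite{DJOO23}. Numbering objects by paths in a layered digraph is a classical method~\cite{Wil77}. Barrington's theorem was used for instances that are close to constant pathwidth by Lampis~\cite{Lam24}. Deriving circuit lower bounds from small speed-ups of a concrete algorithm follows Abboud, Hansen, Vassilevska Williams, and Williams~\cite{AHVW16}.

\section{Preliminaries}
We write $[q]$ for $\{1,\dots,q\}$ and $\log$ for the binary logarithm. Elements of $\N$ are called \emph{points}. All structures are relational and at most countable. Constants hidden in $O$-notation may depend on the structure.

\subsection{Concepts from model theory}
We write $F_{\bC}(w)$ for the number of orbits of $\Aut(\bC)$ on $C^w$. The structure $\bC$ is \emph{$\omega$-categorical} if all these numbers are finite. In that case the first-order definable relations are exactly the unions of orbits. A \emph{first-order reduct} of $\bC$ is a structure on $C$ whose relations are definable in $\bC$. Two $\omega$-categorical structures are \emph{interdefinable} if they have the same automorphisms, and \emph{bi-definable} if this holds up to isomorphism.

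The \emph{Johnson graph} $\bJ(k)$ has the vertex set $\binom{\N}{k}$, and two sets are adjacent if they share $k-1$ points. Its automorphisms are the maps induced by $S_\omega$. Every countably infinite structure preserved by a primitive action of $S_\omega$ is isomorphic to a first-order reduct of some $\bJ(k)$ with $k\geq1$~\cite[Section~3]{BB26}. We put $F_k:=F_{\bJ(k)}$. For $I\subseteq\{0,\dots,k\}$ let $S_I:=\{(a,b): |a\cap b|\in I\}$, and let $S_i:=S_{\{i\}}$. The relations $S_0,\dots,S_k$ are the orbits of pairs.

An $\omega$-categorical structure is a \emph{model-complete core} if its endomorphisms preserve all first-order formulas. Every $\omega$-categorical structure is homomorphically equivalent to such a core, which is unique up to isomorphism~\cite{Bod21}.

\subsection{Concepts from constraint satisfaction}
An instance of $\Csp(\bB)$ is a finite set of atomic formulas, called \emph{constraints}. The question is whether they have a common solution in $\bB$. A structure and its model-complete core have the same CSP. A formula is \emph{primitive positive (pp)} if it is an existentially quantified conjunction of atomic formulas. A \emph{polymorphism} of $\bB$ is a homomorphism from a finite power of $\bB$ to $\bB$. It is \emph{essentially unary} if it depends on at most one argument. In an $\omega$-categorical structure, a relation is pp-definable if and only if all polymorphisms preserve it~\cite{BN06}.

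We call $\bC$ \emph{full} if every first-order definable relation is pp-definable. A model-complete core whose polymorphisms are essentially unary is full, because each polymorphism is then an endomorphism applied to one argument.

\begin{thmC}[{\cite[Section~5 and Theorems~6.1, 7.1, 8.1]{BB26}}]\label{thm:BB}
Let $\bB$ be a first-order reduct of $\bJ(k)$ with a finite signature, and let $\bC$ be its model-complete core.
\begin{enumerate}
\item $\bC$ is bi-definable with $\bJ(\ell)$ for some $\ell\le k$.
\item If $\ell=0$, or if $\ell=1$ and $\bC$ has a binary injective polymorphism, then $\Csp(\bB)$ is in P. Otherwise it is NP-complete.
\item If $\ell\ge2$, then all polymorphisms of $\bC$ are essentially unary.
\item If $S_I$ and $S_J$ are pp-definable in $\bB$ for disjoint non-empty $I,J\subseteq\{0,\dots,k-1\}$, then $\bB$ is a model-complete core and is interdefinable with $\bJ(k)$.
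\end{enumerate}
\end{thmC}

\noindent
We call $\bB$ \emph{hard} if it falls into the NP-complete case of item~(2). Although it is not stated in~\cite{BB26}, item~(4) rules out most values of $\ell$.

\begin{lem}\label{lem:core}
If $\bB$ is hard, then $\ell\in\{1,k\}$ and $\bC$ is full.
\end{lem}
\begin{proof}
Suppose that $\ell=1$. The relation $\neq$ is an orbit of the core $\bC$, so it is pp-definable~\cite{Bod21}. A structure that is preserved by all permutations and pp-defines $\neq$ has a binary injective polymorphism or only essentially unary polymorphisms~\cite{BK08}. As $\bB$ is hard, the latter holds, and $\bC$ is full.

Suppose that $\ell\ge2$. Then $\bC$ is full by item~(3). Let $\phi_0$ and $\phi_1$ be pp-definitions of $S_0$ and $S_1$ in $\bC$. In $\bB$ these formulas define relations $S_I$ and $S_J$ with $I,J\subseteq\{0,\dots,k\}$. Homomorphisms preserve pp-formulas. Since $\bC$ maps to $\bB$, the sets $I$ and $J$ are non-empty. Since $\bB$ maps to $\bC$, they are disjoint and do not contain $k$. By item~(4), $\bC$ is bi-definable with $\bJ(k)$. Counting the orbits of pairs gives $\ell=k$.
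\end{proof}

\noindent
Both values occur for every $k\ge2$. The structure $(\binom{\N}{k};S_0,S_1)$ has $\ell=k$. The structure on the same set with the relations $x\ne y$ and $x=y\vee u=v$ is hard and has $\ell=1$.

\subsection{Concepts from complexity theory}
A \emph{tree decomposition} of an instance is a tree whose nodes are labelled by sets of variables, called \emph{bags}. The variables of each constraint must lie in a common bag, and the bags that contain a given variable must form a non-empty subtree. The \emph{width} is the size of the largest bag minus one. If the tree is a path, we speak of a \emph{path decomposition}. A decomposition is always part of the input; $w$ denotes its width and $n$ the total size of the input.

We allow constraints $x=y$. They can be removed by identifying variables, and this does not increase the width. The width can be raised to any larger value by adding unconstrained variables.

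\emph{SETH}~\cite{IP01} states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. The \emph{randomised SETH} states the same for bounded-error algorithms. \emph{tw-SETH} states that for no $\delta>0$ can 3-SAT be solved in time $2^{(1-\delta)w}n^{O(1)}$, given a tree decomposition of width $w$. \emph{pw-SETH}~\cite{Lam25} is the same statement for path decompositions. SETH implies pw-SETH, which implies tw-SETH.

\begin{thmC}[Spira~\cite{Spi71}, Barrington~\cite{Bar89}]\label{thm:barrington}
From a Boolean formula one can compute in polynomial time a sequence of instructions $(z_t,g_t^0,g_t^1)$, $t\in[L]$, where $z_t$ is a variable of the formula and $g_t^0,g_t^1\in\Sym([5])$, with the following property. Start in state $1$ and, for $t=1,\dots,L$, apply $g_t^b$, where $b$ is the value of $z_t$. Then the final state differs from $1$ if and only if the formula is true.
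\end{thmC}

\begin{thmC}[Williams~{\cite[Theorem~1.3]{Wil14}}]\label{thm:williams}
Suppose that for all $d$ and $d'$, satisfiability of Boolean formulas with $N$ variables and size $N^{d'}$ can be decided deterministically in time $O(2^N/N^d)$. Then NEXP is not contained in non-uniform $\mathrm{NC}^1$.
\end{thmC}

\section{Orbits of Tuples in the Johnson Graph}
In this section we first count the orbits of $w$-tuples of $\bJ(\ell)$ and then number them. Fix $\ell\ge1$.

Let $a=(a_1,\dots,a_i)$ be a tuple of $\ell$-element sets. The \emph{trace} of a point $p\in a_1\cup\dots\cup a_i$ is the set $\{j: p\in a_j\}$. A \emph{cell} of $a$ is a non-empty set that consists of all points with some given trace. Each cell has at most $\ell$ points. Two tuples lie in the same orbit if and only if each trace occurs equally often in both. So the sorted list of traces is a canonical name for the orbit.

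\subsection{Counting}
Sharper estimates than the following are known~\cite{Ben74,CPS10}; we include a proof of what we use.

\begin{lem}\label{lem:count}
For all $w\ge1$ we have $2^{w-1}\le F_\ell(w)\le(\ell w)^{\ell}\,F_\ell(w-1)$. Moreover,
\[
F_\ell(w)=\left(\frac{1+o(1)}{\ell!}\Big(\frac{\ell w}{e\ln w}\Big)^{\ell}\right)^{w}=w^{(\ell-o(1))w}.
\]
\end{lem}
\begin{proof}
The $w$-tuples over two distinct vertices have $2^{w-1}$ different equality patterns. Put $v:=\ell w$. A tuple of length $w-1$ covers at most $v-\ell$ points. Hence, up to its stabiliser, a further entry can be chosen inside a fixed set of $v$ points. This proves the first statement.

An orbit contains at most $q!$ tuples of subsets of $[q]$, so $F_\ell(w)\ge\binom q\ell^w/q!$ for every $q$. For $q=\lceil v/\ln v\rceil$ we have $\binom q\ell=(1-o(1))q^\ell/\ell!$ and $\ln q!\le q\ln q\le(1+o(1))v$. This gives the lower estimate.

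An orbit whose tuples cover exactly $q$ points contains $q!/\prod_c|c|!\ge q!/\ell^q$ tuples with union $[q]$, where $c$ ranges over the cells. Therefore,
\[
F_\ell(w)\le \ell!^{-w}\sum_{q=1}^{v}\frac{\ell^q q^v}{q!}.
\]
Write $q=\lambda v/\ln v$. The natural logarithm of the $q$-th summand is at most
\[
v\ln\frac{v}{\ln v}+\Big(v\ln\lambda-q\ln\frac{q}{e\ell}\Big).
\]
If $\lambda\le e^{-2}$, the bracket is at most $-2v+\ell$. Otherwise $\ln(q/(e\ell))\ge(1-\eta)\ln v$, where $\eta=o(1)$ does not depend on $q$. Then the bracket is at most
\[
v(\ln\lambda-(1-\eta)\lambda)\le v(-1-\ln(1-\eta))=-v+o(v).
\]
This gives the upper estimate.
\end{proof}

\subsection{Ranking}
\begin{defi}
Let $\bC$ be $\omega$-categorical and let $r\ge1$. An \emph{$r$-test} is a statement $(x_{j_1},\dots,x_{j_r})\in O$, where $O$ is an orbit of $r$-tuples and the variables need not be distinct. An \emph{$r$-test formula} is a Boolean formula whose leaves are $r$-tests.
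\end{defi}

\noindent
The next lemma is what makes our main reduction lossless.

\begin{lem}\label{lem:rank}
For every $w\geq1$ there is a map $\rk\colon\binom{\N}{\ell}^w\to\{0,\dots,F_\ell(w)-1\}$ which induces a bijection from the set of orbits, and whose binary digits are given by $2\ell$-test formulas over $\bJ(\ell)$. These formulas and the number $F_\ell(w)$ can be computed in time polynomial in $w$.
\end{lem}
\begin{proof}
Let $a$ be a tuple of length $i<w$. Its \emph{profile} is $(m_1,\dots,m_\ell)$, where $m_s$ is the number of cells of size $s$. Enumerate the cells as $c_1,c_2,\dots$, first by size and then lexicographically by trace. The \emph{step} from $a$ to a further $\ell$-element set $b$ is
\[
\sigma:=\{(j,|b\cap c_j|): b\cap c_j\ne\emptyset\}.
\]

{\bf Claim 1.} The orbit of $(a,b)$ determines, and is determined by, the orbit of $a$ and the step $\sigma$. The set of possible steps depends only on the profile of $a$. The profile of $(a,b)$ depends only on the profile of $a$ and on $\sigma$.

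\smallskip
The enumeration of the cells, and hence the step, is invariant under $S_\omega$. For $(j,t)\in\sigma$, the cell $c_j$ splits into $t$ points whose trace gains the index $i+1$ and $|c_j|-t$ points whose trace is unchanged. The remaining points of $b$ have the trace $\{i+1\}$. This determines how often each trace occurs in $(a,b)$.

The possible steps are the sets of pairs $(j,t)$ with distinct first entries such that $1\le t\le|c_j|$ and the second entries sum to at most $\ell$. Since the cells are sorted by size, the profile determines the number of cells and each $|c_j|$. The last two statements follow, which proves the claim.

\medskip
Form a layered digraph whose vertices are the pairs $(i,\mu)$, where $i\le w$ and $\mu$ is the profile of an $i$-tuple. Each possible step $\sigma$ gives an edge from $(i,\mu)$ to $(i+1,\mu^\sigma)$, where $\mu^\sigma$ is the resulting profile. There are polynomially many profiles and steps, so this digraph can be built in polynomial time. By Claim~1, the orbits of $w$-tuples correspond bijectively to the paths from the unique vertex in layer $0$ to layer $w$.

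Let $P(i,\mu)$ be the number of paths from $(i,\mu)$ to layer $w$. Fix a linear order on the steps, and put
\[
\rho(i,\mu,\sigma):=\sum_{\sigma'<\sigma}P(i+1,\mu^{\sigma'}),
\]
where $\sigma'$ ranges over the steps possible for $\mu$. All these numbers, and $F_\ell(w)$ among them, have $O(w\log w)$ digits and are computed by dynamic programming. For $x=(x_1,\dots,x_w)$, let $\mu_i$ be the profile of $(x_1,\dots,x_i)$ and let $\sigma_i$ be the step from this tuple to $x_{i+1}$. Define
\[
\rk(x):=\sum_{i=0}^{w-1}\rho(i,\mu_i,\sigma_i).
\]
This is the number of paths that precede the path of $x$ lexicographically. So $\rk$ induces the required bijection.

It remains to build a circuit for $\rk$ of fan-in two and depth $O(\log w)$ whose inputs are $2\ell$-tests. Such a circuit unfolds into formulas of polynomial size. Conjunctions, disjunctions, and sums of polynomially many numbers with polynomially many digits have circuits of logarithmic depth that can be constructed in polynomial time (see~\cite{Vol99}). We compose a constant number of stages of this kind.

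\medskip
{\bf Claim 2.} For all $i$, $\mu$, and $\sigma$, the statement `$\mu_i=\mu$ and $\sigma_i=\sigma$' has such a circuit.

\smallskip
For $i=0$ the statement is constant, so let $i\geq1$. A \emph{term} is an expression $x_{j_1}\cap x_{j_2}^{\pm}\cap\dots\cap x_{j_\ell}^{\pm}$ with indices in $[i]$, where $x^+:=x$ and $x^-:=\N\setminus x$. There are polynomially many terms; fix an order on them.

Every cell of $(x_1,\dots,x_i)$ is the value of a term. Indeed, start with an entry that contains the cell. Each of its at most $\ell-1$ points outside of the cell has a different trace, and can be removed by one more factor.

For terms $\tau,\tau'$ and $j\le i+1$, the numbers $|\tau|$ and $|\tau\cap x_j|$ and the truth of $\tau=\tau'$ depend only on the orbit of at most $2\ell$ entries. So they are given by disjunctions of tests. A term denotes a cell if and only if its value is non-empty and, for every $j\le i$, is contained in $x_j$ or disjoint from it. Call a term \emph{principal} if it denotes a cell and no earlier term has the same value. Principal terms correspond bijectively to cells.

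Being principal, and preceding another principal term in the enumeration of the cells, are expressed by a constant number of layers of conjunctions and disjunctions over tests. The entries of $\mu_i$, and the position of a cell in the enumeration, are then obtained by counting principal terms. Finally, $(j,t)\in\sigma_i$ if and only if $t\geq1$ and some principal term $\tau$ has position $j$ and satisfies $|\tau\cap x_{i+1}|=t$. This proves the claim.

\medskip
A given digit of $\rho(i,\mu_i,\sigma_i)$ is the disjunction of the statements from Claim~2 over those $(\mu,\sigma)$ for which this digit of the precomputed number $\rho(i,\mu,\sigma)$ is $1$. Adding the $w$ summands completes the circuit.
\end{proof}

\section{The Algorithm}
In this section we check that the usual dynamic programme needs only polynomial time per orbit.

\begin{prop}\label{prop:dp}
Let $\bC$ be a first-order reduct of $\bJ(\ell)$, $\ell\geq1$, with a finite signature. Then $\Csp(\bC)$ can be solved in time $F_\ell(w)\,n^{O(1)}$, given a tree decomposition of width $w$.
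\end{prop}
\begin{proof}
We first list the orbits of $\bJ(\ell)$ on tuples of length at most $w+1$. To do so, extend representatives one entry at a time, as in the proof of Lemma~\ref{lem:count}, and remove duplicates by sorting their names.

As usual, we may assume that the decomposition is rooted and that the root and the leaves have empty bags. We may also assume that every inner node either has two children with the same bag as its own, or has one child whose bag differs from its own by one variable. For a node $t$, let $V_t$ be the set of variables in the bags at or below $t$. Let $T_t$ be the set of orbits of those assignments to the bag of $t$ that extend to a solution of all constraints within $V_t$. The instance is satisfiable if and only if the table at the root is non-empty. The tables are computed as follows.
\begin{itemize}
\item If the bag of $t$ has one variable fewer than that of its child, then $T_t$ consists of the restrictions of the orbits in the table of the child.
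\item If it has one variable more, then $T_t$ consists of the orbits that satisfy the constraints within the bag and whose restriction lies in the table of the child.
\item If $t$ has two children, then $T_t$ is the intersection of their tables. Indeed, if two partial solutions lie in the same orbit on the bag, we can apply an automorphism to one of them so that they agree on the bag. They share no other variables, so their union is a solution on $V_t$.
\end{itemize}
With sorted tables, each node takes time $F_\ell(w+1)\,n^{O(1)}$. This is $F_\ell(w)\,n^{O(1)}$ by Lemma~\ref{lem:count}.
\end{proof}

\begin{rem}
A large number of orbits is not in itself a reason for hardness. Instances with $v$ variables can be solved in time $2^{O(v)}n^{O(1)}$, by the branching algorithm for equality constraints of~\cite{JL20}. Represent each variable by $\ell$ points, and start with all $\ell v$ points distinct. While some constraint is violated, guess two of its boundedly many points and identify them, keeping the points of each variable distinct. The search tree has bounded degree and depth less than $\ell v$.
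\end{rem}

\section{Lower Bounds}
In this section we show that a full structure can evaluate test formulas at almost no cost in width. We then use this for two reductions.

\subsection{Simulating formulas}
\begin{lem}\label{lem:sim}
Let $\bC$ be a full $\omega$-categorical structure with a finite signature and at least two elements, and let $r\ge1$. There are a constant $c$ and a polynomial-time algorithm that turns an $r$-test formula $\theta$ over a set $X$ of variables into an instance of $\Csp(\bC)$ with a path decomposition such that
\begin{itemize}
\item an assignment $X\to C$ extends to a solution if and only if it satisfies $\theta$, and
\item every bag consists of $X$ and at most $c$ further variables.
\end{itemize}
\end{lem}
\begin{proof}
Say that $(s_0,\dots,s_5)\in C^6$ \emph{represents} the state $j\in[5]$ if $j$ is the only index in $[5]$ with $s_j=s_0$. Every state has a representation, since $|C|\ge2$. Consider the following relations.
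\begin{itemize}
\item $\mathrm{Start}(s)$ holds if $s$ represents the state $1$.
\item $\mathrm{End}(s)$ holds if $s$ represents a state other than $1$.
\item For an orbit $O$ of $r$-tuples and $g^0,g^1\in\Sym([5])$, the relation $\mathrm{Step}_{O,g^0,g^1}(z,s,s')$ holds if $s$ and $s'$ represent states $j$ and $j'$ such that $j'=g^1(j)$ if $z\in O$, and $j'=g^0(j)$ otherwise.
\end{itemize}
These are finitely many definable relations. Fix a pp-definition for each of them.

Apply Theorem~\ref{thm:barrington} to $\theta$, with the tests as Boolean variables, and introduce $6$-tuples of variables $s^0,\dots,s^L$. Impose $\mathrm{Start}(s^0)$ and $\mathrm{End}(s^L)$. If the $t$-th instruction reads the test $z\in O$, impose $\mathrm{Step}_{O,g_t^0,g_t^1}(z,s^{t-1},s^t)$. Given values for $X$, the tuples $s^t$ must represent the run of the program. So the first property holds.

Now replace each of these conditions by its pp-definition, using new variables for the quantified ones. Give each condition one bag, consisting of $X$, its state tuples, and its new variables. In the order Start, first instruction, \dots, last instruction, End, these bags form a path decomposition.
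\end{proof}

\subsection{Superpolynomial savings}
In the rest of this section, $\bC$ is a full structure with a finite signature that is interdefinable with $\bJ(\ell)$, for some $\ell\ge1$.

\begin{thm}\label{thm:exact}
From a Boolean formula $\varphi$ with $N$ variables one can compute in polynomial time an instance of $\Csp(\bC)$ that is satisfiable if and only if $\varphi$ is, together with a path decomposition whose width $w$ satisfies
\[
F_\ell(w)\le 2^N N^{O(1)}\qquad\text{and}\qquad w\ge\sqrt N
\]
for all sufficiently large $N$.
\end{thm}
\begin{proof}
Let $u$ be the least number with $F_\ell(u)\ge2^N$. Then $u\le N+1$ by Lemma~\ref{lem:count}, and $u$ can be found in polynomial time by Lemma~\ref{lem:rank}. In $\varphi$, replace the $j$-th variable by the test formula for the $j$-th lowest digit of $\rk(x_1,\dots,x_u)$. Call the result $\theta$. As $\rk$ takes every value below $2^N$, the formula $\theta$ is satisfiable in $\bC$ if and only if $\varphi$ is satisfiable.

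Lemma~\ref{lem:sim} yields an instance with a path decomposition, whose width we may take to be exactly $w:=u+c$. By Lemma~\ref{lem:count} and the minimality of $u$,
\[
F_\ell(w)\le(\ell w)^{\ell(c+1)}F_\ell(u-1)\le2^NN^{O(1)}.
\]
Finally, $2^N\le F_\ell(u)\le(\ell u)^{\ell u}$ shows that $u\ge\sqrt N$ for large $N$.
\end{proof}

\noindent
A function $s$ is \emph{superpolynomial} if $s(w)/w^d\to\infty$ for every $d$.

\begin{cor}\label{cor:exact}
Suppose that $\Csp(\bC)$ can be solved deterministically in time $F_\ell(w)\,n^{O(1)}/s(w)$, given a path decomposition of width $w$, for some superpolynomial $s$. Then NEXP is not contained in non-uniform $\mathrm{NC}^1$.
\end{cor}
\begin{proof}
For a formula with $N$ variables and size $N^{d'}$, Theorem~\ref{thm:exact} gives an instance with $n=N^{O(1)}$. The assumed algorithm solves it in time $2^NN^{O(1)}/s(w)$. Since $w\ge\sqrt N$, this is $O(2^N/N^d)$ for every $d$. Now apply Theorem~\ref{thm:williams}.
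\end{proof}

\subsection{The constant in the exponent}
Theorem~\ref{thm:exact} already shows that the constant $\ell$ is optimal under SETH. We now identify the precise assumption that is needed for this.

\begin{thm}\label{thm:equiv}
There is an $\varepsilon>0$ such that $\Csp(\bC)$ can be solved in time $w^{(\ell-\varepsilon)w}n^{O(1)}$, given a tree decomposition of width $w$, if and only if tw-SETH fails. The same holds for path decompositions and pw-SETH.
\end{thm}
\begin{proof}
Both reductions below turn path decompositions into path decompositions, so we treat the two statements together. We root each decomposition, at an end if it is a path.

Suppose first that 3-SAT can be solved in time $2^{(1-\delta)p}n^{O(1)}$ for width $p$. Take an instance of $\Csp(\bC)$ with a decomposition of width $w$, and put $q:=\ell(w+1)$.

\medskip
{\bf Claim.} If the instance has a solution $f$, then it has a solution with values in $\binom{[q]}{\ell}$.

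\smallskip
We define the new solution from the root downwards, so that on each bag it lies in the same orbit as $f$. When we reach a bag, the variables that it shares with its parent already have values. The sets that $f$ assigns to the bag cover at most $q$ points. Hence, some $\alpha\in S_\omega$ maps all these points into $[q]$ and maps the $f$-values of the shared variables to their new values. Give each remaining variable $x$ of the bag the value $\alpha(f(x))$. Every constraint lies in a bag and is therefore satisfied. This proves the claim.

\medskip
Encode each variable by $b:=\lceil\log\binom q\ell\rceil\le\ell\log(w+1)+O(1)$ bits, using any surjection from $\{0,1\}^b$ onto $\binom{[q]}\ell$. Each constraint becomes a set of $w^{O(1)}$ clauses. Split each clause into a chain of clauses of length three. A chain is covered by a sequence of copies of a bag, each with two auxiliary variables added. The resulting width is at most $(w+1)b+1\le(1+o(1))\ell w\log w$. So the assumed algorithm gives the required running time with $\varepsilon=\ell\delta/2$.

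Conversely, suppose that $\Csp(\bC)$ can be solved in time $w^{(\ell-\varepsilon)w}n^{O(1)}$, where $0<\varepsilon<\ell$. Take a 3-CNF with a decomposition of width $p$. We may assume that $p$ is large, that the root bag is empty, and that every bag has at most one variable that is not in its parent. Going down from the root, give each Boolean variable a \emph{slot} in $[p+1]$ so that variables in a common bag have distinct slots. Put $t:=\lfloor\log(p/\log^2p)\rfloor$. Partition the slots into $g:=\lceil(p+1)/(\ell t)\rceil$ \emph{blocks} of size at most $\ell t$.

Introduce \emph{reference variables} $z_{s,j}$ for $s\in[\ell]$ and $j\in\{0,1\}^t$. The \emph{content} of a further variable $y$ is the string $j_1\cdots j_\ell\in\{0,1\}^{\ell t}$. Here $j_s$ is the least $j$ with $y\cap z_{s,j}\ne\emptyset$, or $0^t$ if there is none. Each bit of the content is given by a $2$-test formula of size polynomial in $p$. If the reference variables have pairwise disjoint values, then every string is the content of some $\ell$-element set.

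To each node we assign $g$ \emph{data variables}, one for each block. We identify the slots of the block with positions in the content of its data variable. The root receives new variables. Every other node inherits the data variables of its parent, with one exception. If its bag has a new Boolean variable with slot $i$, then the data variable for the block of $i$ is replaced by a new one. We require that the old and the new content agree outside of slot $i$. For every clause, we choose a node whose bag contains it, and require that the contents at this node satisfy it.

The bit in the slot of a Boolean variable is the same at all nodes whose bags contain this variable. Therefore, values that meet all requirements yield a satisfying assignment. Conversely, a satisfying assignment yields such values if we choose disjoint reference sets.

Each requirement is a test formula over the reference variables and at most three data variables. Express it by Lemma~\ref{lem:sim}, and insert the resulting bags at the node where it arises. To these bags we add the data variables of this node, and also the replaced variable if there is one. The width of the resulting decomposition is
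\[
w\le\ell\,2^t+g+O(1)=(1+o(1))\frac{p}{\ell\log p}.
\]
Hence, $w\log w\le(1+o(1))p/\ell$, and 3-SAT is solved in time $2^{(1-\varepsilon/\ell+o(1))p}n^{O(1)}$.
\end{proof}

\section{Complexity Classification}
We now put the previous sections together.

\begin{thm}\label{thm:main}
Let $k\ge1$, and let $\bB$ be a first-order reduct of $\bJ(k)$ with a finite signature. If $\bB$ is not hard, then $\Csp(\bB)$ is in P. If $\bB$ is hard, then its model-complete core is bi-definable with $\bJ(\ell)$ for some $\ell\in\{1,k\}$, and the following hold.
\begin{enumerate}
\item $\Csp(\bB)$ can be solved in time $F_\ell(w)\,n^{O(1)}$, given a tree decomposition of width $w$.
\item Unless $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$ (non-uniform), it cannot be solved deterministically in time $F_\ell(w)\,n^{O(1)}/s(w)$ for any superpolynomial $s$, even for path decompositions.
\item It can be solved in time $w^{(\ell-\varepsilon)w}n^{O(1)}$ for some $\varepsilon>0$ if and only if tw-SETH fails. For path decompositions, the same holds with pw-SETH.
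\end{enumerate}
\end{thm}
\begin{proof}
The first statement is part of Theorem~\ref{thm:BB}. If $\bB$ is hard, we replace it by its model-complete core, which has the same CSP. By Lemma~\ref{lem:core}, the core is full and $\ell\in\{1,k\}$. The three items are Proposition~\ref{prop:dp}, Corollary~\ref{cor:exact}, and Theorem~\ref{thm:equiv}.
\end{proof}

\section{Beyond Johnson Graphs}
This section is not needed for the classification. We first show that, at the price of randomness and of some precision, Lemma~\ref{lem:rank} can be replaced by hashing in the style of Valiant and Vazirani~\cite{VV86}. This requires no description of the orbits.

\begin{thm}\label{thm:general}
Let $\bC$ be an $\omega$-categorical model-complete core with a finite signature and at least two elements whose polymorphisms are essentially unary. Suppose that for some $r$, the orbit of every tuple is determined by the values of the $r$-tests on it. Assume the randomised SETH. Then for no $\varepsilon>0$ can $\Csp(\bC)$ be solved in time $F_\bC(w)^{1-\varepsilon}n^{O(1)}$, given a path decomposition of width $w$.
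\end{thm}
\begin{proof}
Write $F:=F_\bC$. Choose an orbit of $(u+1)$-tuples uniformly at random. Each test avoids at least $u+1-r$ of the $u+1$ indices. By Shearer's entropy inequality~\cite{CGFS86},
\begin{equation}\label{eq:shearer}
(u+1-r)\log F(u+1)\le(u+1)\log F(u).
\end{equation}

Let $\varphi$ be a CNF with $N$ variables and size $m\geq N$. For a given $u$, there are $M=O(u^r)$ tests on $x_1,\dots,x_u$. Let $d(x)\in\mathbb F_2^M$ be the vector of their values. It takes exactly $F(u)$ different values. Choose an affine map $h\colon\mathbb F_2^M\to\mathbb F_2^N$ uniformly at random. Since parity has formulas of quadratic size, $\theta_u:=\varphi(h(d(x)))$ is a test formula of size polynomial in $m$ and $u$.

If $\varphi$ is unsatisfiable, then so is $\theta_u$. Suppose that $\varphi$ has a satisfying assignment $y$ and that $F(u)\ge2^N$. Let $Z$ be the number of values of $d$ that $h$ maps to $y$. Its mean is $\mu=F(u)2^{-N}\ge1$, and pairwise independence gives $\mathbb E[Z^2]\le\mu+\mu^2$. So $\theta_u$ is satisfiable with probability at least $\mu^2/(\mu+\mu^2)\ge1/2$.

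The structure $\bC$ is full, so Lemma~\ref{lem:sim} turns $\theta_u$ into an instance of width at most $u+c$. Let $u_0$ be the least $u$ with $F(u)\ge2^N$. As $F(u)\ge2^{u-1}$, we have $u_0\le N+1$. Moreover, $u_0$ tends to infinity with $N$. Applying~\eqref{eq:shearer} $c+1$ times gives
\[
\log F(u_0+c)\le(1+o(1))\log F(u_0-1)\le(1+o(1))N.
\]
An algorithm as in the statement therefore decides the instance for $u_0$ within $2^{(1-\varepsilon/2)N}m^{O(1)}$ steps.

We need not compute $u_0$. Run the algorithm for every $u\le N+1$, stop each run after that many steps, and accept if some run accepts. By repetition, we may assume that the total error probability of the runs is at most $1/10$. Then unsatisfiable formulas are accepted with probability at most $1/10$, and satisfiable ones with probability at least $2/5$. This contradicts the randomised SETH.
\end{proof}

\noindent
If a list of the orbits of $(w+1)$-tuples is supplied, then the algorithm of Proposition~\ref{prop:dp} applies to these structures as well. By~\eqref{eq:shearer}, it runs in time $F_\bC(w)^{1+o(1)}n^{O(1)}$.

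Bodirsky and Bodor call a structure \emph{stubborn} if every model-complete core interdefinable with it pp-constructs all finite structures. This suffices for NP-hardness, but not for the sharp bound in Theorem~\ref{thm:main}. One of their examples of a stubborn structure is $(\mathbb Q;\Betw)$, where $\Betw(x,y,z)$ means $x<y<z$ or $z<y<x$. Its number of orbits of $w$-tuples is at least half the number of weak orders on $[w]$, which is $\Omega(w!/(\ln2)^w)$. The true dependence is exponentially smaller.

\begin{prop}\label{prop:betw}
$\Csp(\mathbb Q;\Betw)$ can be solved in time $w!\,n^{O(1)}$, given a tree decomposition of width $w$. A deterministic algorithm that is faster by a factor superpolynomial in $w$, even for path decompositions, would imply $\mathrm{NEXP}\not\subseteq\mathrm{NC}^1$ (non-uniform).
\end{prop}
\begin{proof}
After equality constraints have been removed, a small perturbation makes any solution injective. So it suffices to run the algorithm of Proposition~\ref{prop:dp} on the linear orders of each bag.

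For the lower bound, consider the pp-formula
\[
\Par(x,y,x',y'):=\exists p,q\,\big(\Betw(p,x,y)\wedge\Betw(x,y,q)\wedge\Betw(p,x',y')\wedge\Betw(x',y',q)\big).
\]
It states that the pairs $(x,y)$ and $(x',y')$ are both increasing or both decreasing. We represent a bit by a pair of distinct numbers, and read increasing pairs as true. One fixed pair of variables is added to all bags and serves as the constant true; by reflection, we may assume that it is increasing.

Three pairs are parallel to $(p_1,p_2)$, $(p_2,p_3)$, and $(p_3,p_1)$, for some $p_1,p_2,p_3$, if and only if their bits are not all equal. The not-all-equal relation and the constant true pp-define every Boolean relation. Encoding states by three bits, we obtain Lemma~\ref{lem:sim} for injective tuples and formulas over the tests $x_i<x_j$. Injectivity is enforced by $\Par(x_i,x_j,x_i,x_j)$ for $i\neq j$.

The map $x\mapsto\sum_{i=1}^u(i-1)!\cdot|\{j<i: x_j>x_i\}|$ numbers the linear orders of $x_1,\dots,x_u$ from $0$ to $u!-1$. Its digits have formulas of polynomial size, as in Lemma~\ref{lem:rank}. The proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact} now apply with $u!$ in place of $F_\ell(u)$.
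\end{proof}

\section{Conclusion and Open Problems}
For first-order reducts of $\bJ(k)$ with a finite signature, the dichotomy of Bodirsky and Bodor refines into three cases: polynomial time, the Bell numbers, and the orbit count $F_k$. In the last two cases, the dependence on treewidth cannot be improved by more than a polynomial factor without proving a new circuit lower bound.

At the level of the exponent we have an equivalence with a statement about 3-SAT, but at polynomial precision we only have a reduction in one direction. Is a superpolynomial saving for $\Csp(\binom{\N}{k};S_0,S_1)$ on path decompositions equivalent to a superpolynomial saving for 3-SAT on path decompositions? It would also be interesting to derandomise Theorem~\ref{thm:general}.

Proposition~\ref{prop:betw} shows that polymorphisms which are not essentially unary can make most orbits irrelevant, even if the CSP is NP-hard. Is there an invariant of the polymorphism clone, viewed together with its action, that gives the optimal dependence on treewidth for every stubborn structure, or for every structure interpretable in $(\N;=)$?

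\end{document}
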